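# A HARNACK INEQUALITY FOR BACKFLOW-CONSTRAINED BOUNDARY CONTROL OF THE NAVIER-STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The state constraint $y_1\ge-\delta$, used to reduce recirculation, is studied for the plane stationary Navier-Stokes equations without body force. First, a Harnack inequality is proved. It bounds the whole velocity on compact sets linearly by its $L^2$ norm on one disc and the $L^2$ norm of the negative part of $y_1$, provided these two numbers are small compared with the viscosity $\nu$. No other bound on the flow is needed, and the constants depend only on the geometry. The inequality is then extended to polygonal no-slip walls, with the backflow measured pointwise. If the constraint region is connected and contains a wall corner of angle less than $\omega_*\approx146.3^\circ$, then for $\delta\le c\nu$ the one-sided constraint forces $|y|\le C\delta$ on its compact subsets. If this region also crosses a channel with prescribed flux $Q$, then no control, however large, is admissible for $\delta<c\min\{\nu,|Q|\}$.

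*Key words and phrases.* Boundary optimal control, Navier-Stokes equations, state constraints, backflow, Harnack inequality, biharmonic functions.

## 1. INTRODUCTION

Pointwise state constraints offer a direct way of limiting recirculation in flow control. For distributed controls we refer to [4]. Dirichlet boundary controls were treated by de los Reyes and Yousept [5], who proved existence of optimal solutions, assuming that the admissible set is not empty, and analyzed two regularization methods. In their experiments the constraint $y_1\ge-\delta$, with $\delta=10^{-7}$, is imposed on the horizontal velocity behind a step.

This leads to the following question. What does a tiny tolerance $\delta$ do to the rest of the flow, and can every positive tolerance be met by a sufficiently strong control? Since the control is unbounded, an answer requires estimates that do not depend on the size of the state.

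The available estimates do not have this form. Three-ball inequalities for Stokes systems [9] propagate smallness with a Hölder loss and require a bound on the solution in a larger set. The Harnack inequalities of [11, 14] concern scalar equations, and their constants depend on a norm of the drift. The velocity estimates of Korobkov and Ren [7] have universal constants, but involve the Dirichlet integral of the whole flow.

On the other hand, Stokes flow is known to oscillate in a corner of angle less than $\omega_*$ (Dean and Montagnon [3], Moffatt [10]). Corner asymptotics for the Navier-Stokes equations go back to Kondrat'ev [6]. Sign changes for linear higher order problems were proved by Coffman [2] and by Kozlov, Kondrat'ev and Maz'ya [8]. Such results describe a given solution at sufficiently small scales. They leave open whether the backflow can tend to zero along a sequence of increasingly strong controls.

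In this article we prove, for unforced stationary flows in a plane domain $D$, that
$$
\|y\|_{\mathbf L^\infty(F)}\le C\big(\|y\|_{\mathbf L^2(B)}+\|y_1^-\|_{L^2(D)}\big)\tag{1.1}
$$
whenever the sum in parentheses is at most $c\nu$ (Theorem 3.1). Here $B\subset D$ is a disc, $F\subset D$ is compact, $y_1^-=\max\{0,-y_1\}$, and $c,C$ depend only on $D,B,F$. In a no-slip sector $K_R$ of radius $R$ and angle less than $\omega_*$ we deduce
$$
\sup_{K_R}y_1^-\ \ge\ c\,\min\Big\{\frac{\nu}{R},\ \sup_{K_{R/2}}|y|\Big\}\tag{1.2}
$$
for every unforced stationary flow, at every Reynolds number (Theorem 4.2). A small tolerance in a connected region containing such a corner therefore brings the fluid there almost to rest. If a prescribed flux has to pass through the region, the feasible tolerances have a positive lower bound. To our knowledge, (1.1) and (1.2) are new. The constants come from compactness arguments, so no claim is made about the particular value $10^{-7}$.

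The main difficulty is that a Stokes flow with $y_1\ge0$ may grow like the inverse distance to the boundary of its domain. This is exactly the scaling-critical rate for the Navier-Stokes equations. We show that the rate cannot be sustained everywhere near the boundary, and use this to construct paths along which the nonlinear flow stays small. The method is indebted to the point selection and blow-up arguments of Poláčik, Quittner and Souplet [12]. A scalar precedent for using an equation only where its solution is small is the work of Savin [13].

The paper is organized as follows. Section 2 contains the control problem and a local energy estimate. The interior inequality is proved in Section 3, and walls and corners are treated in Section 4. In Section 5 the results are applied to the admissible set and to the regularized problems.

## 2. PROBLEM STATEMENT

Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz polygon with boundary $\Gamma$. Let $\Gamma_1\subset\Gamma$ be open and let $\Omega_S\subset\Omega$ be open and connected. For $\alpha,\nu>0$ and $\delta\ge0$ we consider
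$$
\begin{cases}
\min J(y,u):=\frac12\|y-z_d\|^2_{\mathbf L^2(\Omega)}+\frac\alpha2\|u\|_{\mathcal U}^2\\
\text{subject to}\\
-\nu\Delta y+(y\cdot\nabla)y+\nabla p=0,\quad \operatorname{div}y=0&\text{in }\Omega\\
y=g+\mathcal Bu&\text{on }\Gamma\\
y_1\ge-\delta&\text{in }\Omega_S.
\end{cases}\tag{2.1}
$$
Here $z_d\in\mathbf L^2(\Omega)$, and $g\in\mathbf H^{1/2}(\Gamma)$ has zero total flux. The control space is $\mathcal U=\{u\in\mathbf H_0^1(\Gamma_1):\int_{\Gamma_1}u\cdot\vec n=0\}$, and $\mathcal B$ is the extension by zero. We denote by $\mathcal T$ the set of pairs $(y,u)\in\mathbf H^1(\Omega)\times\mathcal U$ that solve the state equation weakly. The pairs that also satisfy the state constraint form the admissible set $U_{ad}^\delta$.

We write $B(x,r)$ for open discs, $B_r=B(0,r)$, and $\operatorname{osc}(\psi;x,r)$ for the oscillation of $\psi$ on $B(x,r)$. A sector of angle $\omega\in(0,2\pi)$ is a set
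$$K_R=\{(r\cos\theta,r\sin\theta):0<r<R,\ \theta\in I\},$$
where $I$ is any open interval of length $\omega$. Its two straight boundary segments are called its sides.

**Definition 2.1.** A *flow* in an open set $D$ is a weak solution $y\in\mathbf H^1_{loc}(D)$ of the differential equations in (2.1). A flow in $K_R$ is a *no-slip flow* if it belongs to $\mathbf H^1(K_r)$ for all $r<R$ and has zero trace on the sides.

Flows are smooth in the interior. On simply connected sets we write $y=\operatorname{curl}\psi=(\partial_2\psi,-\partial_1\psi)$. With $\kappa=1/\nu$, the stream function satisfies
$$
\int\Delta\psi\,\Delta\phi=\kappa\int\Delta\psi\;\nabla\psi\cdot\operatorname{curl}\phi\qquad\text{for all }\phi\in C_c^\infty(D).\tag{2.2}
$$
For a no-slip flow we choose $\psi=0$ on the sides. Then $\psi$ is *clamped*, meaning that its extension by zero belongs to $H^2_{loc}(B_R)$.

If $\psi$ solves (2.2), then $\psi/M$ solves it with $\kappa M$ in place of $\kappa$. The dilation $\psi\mapsto\psi(r\,\cdot)$ preserves (2.2) and the $L^2$ norms of the velocity, and it replaces $\delta$ by $\delta r$. Hence **we take $\nu=1$ in the proofs and auxiliary statements of Sections 3 and 4.**

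We use the following known result (see [1]). For every bounded Lipschitz domain $D\subset\mathbb R^2$ there is $q>2$ such that
$$
\Delta^2:W_0^{2,q}(D)\to W^{-2,q}(D)\quad\text{is an isomorphism.}\tag{2.3}
$$

**Lemma 2.1.** *Let $D_R$ be $B_R$ or $K_R$, and let $r<R$. Let $\psi$ solve (2.2) in $D_R$, and let it be clamped in the case of a sector. If $\kappa\|\psi\|_{L^6(D_R)}\le1$, then*
$$\|\psi\|_{H^2(D_r)}+\|\nabla\psi\|_{\mathbf L^\infty(D_r)}\le C\|\psi\|_{L^6(D_R)},$$
*where $C$ depends only on $D_R$ and $r$.*

*Proof.* We may assume that $\|\psi\|_{L^6}=1$ and $\kappa\le1$. For a cutoff function $\zeta\in C_c^\infty(B_R)$ with $0\le\zeta\le1$, set
$$X^2=\int\zeta^4|\Delta\psi|^2,\qquad Y^2=\int\zeta^2(1+\psi^2)|\nabla\psi|^2 .$$
Integration by parts gives
$$Y^2=-\int(\psi+\psi^3/3)\operatorname{div}(\zeta^2\nabla\psi)\le C(X+Y).$$
Testing (2.2) with $\zeta^4\psi$ and using $\nabla\psi\cdot\operatorname{curl}\psi=0$, we get $X^2\le CX(1+Y)$. Thus $X,Y\le C$. Consequently $\Delta(\zeta^2\psi)$ is bounded in $L^2$, and $\psi$ is bounded in $H^2(D_{r'})$ for every $r'<R$.

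It follows that $\Delta\psi\,\nabla\psi$ is bounded in $\mathbf L^s(D_{r'})$ for $1<s<2$. By (2.2), $\Delta^2(\zeta\psi)$ is bounded in $W^{-1,s}(D_R)$, which embeds in $W^{-2,q}(D_R)$ for $s$ close to $2$. The gradient bound follows from (2.3), uniqueness in $H_0^2$, and the embedding $W^{2,q}\hookrightarrow W^{1,\infty}$. $\square$

In particular, a uniformly bounded sequence of solutions with $\kappa_n\to0$ has a subsequence converging weakly in $H^2(D_r)$ and uniformly on $D_r$, for all $r<R$. The limit is biharmonic, and it is clamped in the case of a sector.

We also need an elementary *chaining argument*. Let $F$ be compact and connected, let $x_0\in F$, and suppose that for some $r>0$ and $e\ge0$
$$
\operatorname{osc}(\psi;x,3r/4)\le C\big(\operatorname{osc}(\psi;x,r/4)+e\big)\qquad\text{for all }x\in F.\tag{2.4}
$$
We have $B(x',r/4)\subset B(x,3r/4)$ for $|x-x'|\le r/2$. Finitely many applications of (2.4) therefore give $\operatorname{osc}_F\psi\le C'(\operatorname{osc}(\psi;x_0,r/4)+e)$, where $C'$ depends only on $C,F,r$.

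## 3. INTERIOR HARNACK INEQUALITY

**3.1. Stokes flows without backflow.** We begin with biharmonic functions $\psi$ for which $w:=\partial_2\psi$ is nonnegative. Since $\partial_1^4\psi=-2\partial_1^2\partial_2w-\partial_2^3w$, we have
$$|\nabla^4\psi|\le C|\nabla^3w|.\tag{3.1}$$

**Lemma 3.1.** *Let $\psi$ be biharmonic in $B_1$ with $w\ge0$, and let $0<\sigma<1$. Then*
$$|\nabla\psi(x)|\le\frac{C_\sigma}{1-|x|}\operatorname{osc}(\psi;0,\sigma)\qquad\text{for all }x\in B_1.$$

*Proof.* By homogeneity we may assume that the oscillation is at most one. Interior estimates then bound the derivatives of $\psi$ of orders one to three at the origin. The mean of $w$ over $\partial B_r$ equals $w(0)+r^2\Delta w(0)/4$, so it is bounded for $r<1$.

Put $d=1-|x|$. Since $w\ge0$, integration over circles gives $\|w\|_{L^1(B(x,d))}\le Cd$. Interior estimates yield $|\nabla^3w(x)|\le Cd^{-4}$. We conclude by using (3.1) and integrating three times along the radius. $\square$

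Such functions thus satisfy (2.4) with $e=0$. The next lemma shows that the growth allowed by Lemma 3.1 cannot occur everywhere near the boundary. No regularity of the boundary is assumed.

**Lemma 3.2.** *Let $G\ne\mathbb R^2$ be a nonempty connected open set, and let $d=\operatorname{dist}(\cdot,\mathbb R^2\setminus G)$. Let $\psi$ be biharmonic in $G$ with $w\ge0$. For every $\eta>0$ there is $x\in G$ such that*
$$d(x)<\eta\qquad\text{and}\qquad\operatorname{osc}(\psi;x,d(x)/2)<\eta .$$

*Proof.* Suppose that the oscillation is at least $\eta$ whenever $d(x)$ is sufficiently small. After a translation and a dilation, $B_1\subset G$ and there is a point $P\in\partial B_1\setminus G$. We use orthonormal coordinates $x=(s,t)$ with $t=-P\cdot x$, and set $H=\{t>0\}$. The derivative $\partial_2$ keeps its original meaning.

Step 1: We blow up at $P$. For $r_j\downarrow0$ let
$$\psi_j(x)=\psi(P+r_jx)-\psi(P-r_jP),\qquad d_j(x)=d(P+r_jx)/r_j .$$
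Along a subsequence, $d_j$ converges locally uniformly to a 1-Lipschitz function $d_0$ with $d_0\ge t$ in $H$. Let $G_0$ be the component of $\{d_0>0\}$ containing $H$.

By Lemma 3.1 the $\psi_j$ are locally bounded in $H$, and by chaining they are locally bounded in $G_0$. A further subsequence converges in $C^\infty_{loc}(G_0)$ to a biharmonic function $\psi_0$ with $w_0:=\partial_2\psi_0\ge0$. Moreover,
$$
|\nabla\psi_0|\le C/t\ \text{ in }H,\qquad \operatorname{osc}(\psi_0;x,d_0(x)/2)\ge\eta\ \text{ for all }x\in G_0.\tag{3.2}
$$

Step 2: We show that, for a constant $m\ge0$ and a harmonic function $k$,
$$w_0=t\,\big(m|x|^{-2}+k\big)\quad\text{in }H.\tag{3.3}$$
In $B_1$ we use the Almansi decomposition $w=h+(1-|x|^2)h_1$, with $h,h_1$ harmonic. The measures $w(re^{i\theta})\,d\theta$ are nonnegative and have bounded mass. As $r\uparrow1$, their Fourier coefficients converge to the coefficients in the expansion of $h$. Hence $h$ is the Poisson integral of a finite nonnegative measure.

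By dominated convergence, $r_jh(P+r_jx)\to mt|x|^{-2}$ locally uniformly in $H$, where $m$ is proportional to the mass at $P$. Further,
$$\partial_2\psi_j(x)=r_jh(P+r_jx)+(2t-r_j|x|^2)\,r_j^2h_1(P+r_jx).$$
The harmonic functions $2r_j^2h_1(P+r_j\,\cdot)$ therefore converge locally uniformly in $H$. Their limit $k$ satisfies (3.3).

Step 3: Every point $P'=(s_0,0)$ with $s_0\ne0$ belongs to $G_0$. Indeed, $k\ge-m|x|^{-2}$, so $k$ is bounded below in a half-disc around $P'$. Harnack's inequality in discs tangent to $\partial H$ gives $k\le C/t$ near $P'$. Thus $w_0$ is bounded near $P'$ in $H$.

By interior estimates and (3.1), $|\nabla^4\psi_0|\le Ct^{-3}$ there. Integrating in $t$, we obtain $|\nabla\psi_0|\le C|\log t|$ for small $t$. If $d_0(P')=0$, then $d_0(s_0,t)=t$, and the oscillation in (3.2) at $(s_0,t)$ is $O(t|\log t|)$. This is impossible, so $P'\in G_0$.

Step 4: We show that $w_0=0$. By (3.3), $\Delta w_0=2\partial_tk$. Step 3 then implies that $k$ is smooth up to $\partial H\setminus\{0\}$, and so $w_0=0$ on that set. Since $w_0\ge0$ on both sides of it, also $\partial_tw_0=0$ there. This means that $k=-m/s^2$ on $\partial H\setminus\{0\}$.

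Write $s+it=re^{i\vartheta}$. The harmonic function $\ell=k+mr^{-2}\cos2\vartheta$ vanishes on $\partial H\setminus\{0\}$. By odd reflection and (3.3),
$$\ell=\sum_{l\ge1}(a_lr^l+b_lr^{-l})\sin l\vartheta,\qquad \ell+2mr^{-2}\sin^2\vartheta=w_0/t\ge0 .$$
We integrate the last function against $\sin l\vartheta$ over $(0,\pi)$ and use $|\sin l\vartheta|\le l\sin\vartheta$. This gives
$$|a_lr^l+b_lr^{-l}|\le Cl\,(r+r^{-2})\qquad\text{for all }r>0 .$$
Hence $a_l=0$ for $l\ge2$ and $b_l=0$ for $l\ge3$. The bound $|w_0|\le C/t$ on the ray $\vartheta=\pi/2$ gives $a_1=b_1=0$. Therefore
$$w_0=2t^2(b_2s+mt)\,|x|^{-4}.$$
By analyticity this formula holds in full neighborhoods of $(\pm1,0)$. The right-hand side is odd under $x\mapsto-x$ and nonnegative in both neighborhoods, so it vanishes identically.

By (3.1), $\psi_0$ is a polynomial. The first estimate in (3.2) shows that it is constant, which contradicts the second. $\square$

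**3.2. Flows with small local Reynolds number.** Next we obtain (2.4) for the nonlinear equation under an a priori bound, which will be removed afterwards.

**Lemma 3.3.** *There are absolute constants $\eta_1>0$ and $C_1\ge1$ such that every flow in $B(x_0,r)$ with $\operatorname{osc}(\psi;x_0,r)\le\eta_1$ satisfies*
$$\operatorname{osc}(\psi;x_0,3r/4)\le C_1\big(\operatorname{osc}(\psi;x_0,r/4)+\|y_1^-\|_{L^2(B(x_0,r))}\big).$$

*Proof.* Step 1: By Lemma 3.1 there is $C_0$ such that $\operatorname{osc}(\psi;0,1)\le C_0\operatorname{osc}(\psi;0,1/8)$ for all biharmonic functions in $B_2$ with $\partial_2\psi\ge0$. We claim that for each $\theta>0$ there is $n$ such that
$$
\operatorname{osc}(\psi;0,1)\le C_0\operatorname{osc}(\psi;0,\tfrac18)+\theta\operatorname{osc}(\psi;0,2)+n\|y_1^-\|_{L^2(B_2)}\tag{3.4}
$$
for all flows in $B_2$ with $\operatorname{osc}(\psi;0,2)\le1/n$.

Otherwise, take a counterexample for each $n$ and normalize it by $\psi_n(0)=0$ and $\operatorname{osc}(\psi_n;0,2)=1$. Then $\kappa_n\le1/n$ and $\|(\partial_2\psi_n)^-\|_{L^2(B_2)}\le1/n$. Lemma 2.1 yields a biharmonic limit with $\partial_2\psi\ge0$ and $\operatorname{osc}(\psi;0,1)\ge C_0\operatorname{osc}(\psi;0,1/8)+\theta$, a contradiction.

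Step 2: Let $x_0=0$ and $r=1$. For an integer $k$ to be chosen, put
$$d(x)=1-|x|,\qquad a(x)=\operatorname{osc}(\psi;x,d(x)/8),\qquad N=\sup_{B_1}d^ka<\infty .$$
If $|x|\le1/8$, then $a(x)\le\operatorname{osc}(\psi;0,1/4)$.

If $|x|>1/8$, write $d=d(x)$ and $x'=x-(d/8)\,x/|x|$. Then $d(x')=9d/8$ and $B(x,d/64)\subset B(x',d(x')/8)$. Moreover, $d(z)\ge3d/4$ on $B(x,d/4)$. Dividing any segment in this disc into six equal parts, we find $\operatorname{osc}(\psi;x,d/4)\le6(3d/4)^{-k}N$. Applying (3.4) in $B(x,d/4)$ gives
$$d^ka(x)\le\big[C_0(8/9)^k+6\theta(4/3)^k\big]N+n\|y_1^-\|_{L^2(B_1)} .$$
Choose first $k$ and then $\theta$ so that the bracket is at most $1/2$, and set $\eta_1=1/n$. It follows that
$$N\le2\operatorname{osc}(\psi;0,1/4)+2n\|y_1^-\|_{L^2(B_1)}.$$
Since $\operatorname{osc}(\psi;0,3/4)\le CN$, the proof is complete. $\square$

**3.3. Removal of the a priori bound.** Let $\psi$ be the stream function of an arbitrary flow in a bounded open set $D$. For $x\in D$ define
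$$\rho(x)=\max\{r>0:B(x,r)\subset D,\ \operatorname{osc}(\psi;x,r)\le\eta_1\},$$
and set $\rho=0$ outside $D$. This function is 1-Lipschitz on $\mathbb R^2$ and positive exactly on $D$. It is the largest radius for which Lemma 3.3 applies. We also put
$$A(x)=\operatorname{osc}(\psi;x,\rho(x)/2),\qquad b(r)=\sup_{z\in\mathbb R^2}\|y_1^-\|_{L^2(D\cap B(z,r))}.$$

**Lemma 3.4.** *There is an absolute constant $L\ge1$ with the following property. Let $x\in D$ and $0<M\le1/L$ satisfy $A(x)\le M$ and $b(\rho(x))\le M/L$. Then there is a path $\mathcal C\subset D\cap B(x,L\rho(x))$ from $x$ to a point $x'$ such that*
$$\rho(x')\le\rho(x)/2,\qquad A(x')\le M/2,\qquad\operatorname{osc}_{\mathcal C}\psi\le LM .$$

*Proof.* Suppose that for each $L=n$ there is a counterexample $D_n,\psi_n,M_n$. We may take $x=0$, $\rho_n(0)=1$ and $\psi_n(0)=0$. Along a subsequence, $\rho_n\to\rho_\infty$ locally uniformly. Let $G$ be the component of $\{\rho_\infty>0\}$ containing the origin.

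If $F\subset G$ is compact and connected and $0\in F$, then Lemma 3.3 applies, for large $n$, to all discs of a fixed small radius centered in $F$. By chaining, $\psi_n/M_n$ is locally bounded in $G$. This function solves (2.2) with $\kappa=M_n\to0$, and $b_n(1)/M_n\to0$. By Lemma 2.1, a subsequence converges locally uniformly in $G$ to a biharmonic function $\psi$ with $\partial_2\psi\ge0$.

We claim that $\rho_\infty=d:=\operatorname{dist}(\cdot,\mathbb R^2\setminus G)$ on $G$, and in particular that $G\ne\mathbb R^2$. The Lipschitz property gives $\rho_\infty\le d$. Suppose that $\rho_\infty(z)<r<d(z)$. Then $\overline{B(z,r)}$ is a compact subset of $G$. It lies in $D_n$ for large $n$, and $\operatorname{osc}(\psi_n;z,r)\le CM_n\to0$. Hence $\rho_n(z)\ge r$ for large $n$, a contradiction.

By Lemma 3.2 there is $x'\in G$ with $\rho_\infty(x')<1/2$ and $\operatorname{osc}(\psi;x',\rho_\infty(x')/2)<1/2$. Join the origin to $x'$ by a path in $G$. For large $n$ this fixed path has all the required properties, contrary to the choice of $\psi_n$. $\square$

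**Corollary 3.1.** *Let $x\in D$.*

(i) *If $A(x)\le1/L$ and $\|y_1^-\|_{L^2(D)}\le L^{-2}$, then $\operatorname{dist}(x,\partial D)\le2L\rho(x)$.*

(ii) *Let $y_1\ge-\delta$ in $D$, and let $0<M\le1/L$ satisfy $A(x)\le M$ and $2L\delta\rho(x)\le M$. Then a path in $\overline{B(x,2L\rho(x))}$ joins $x$ to $\partial D$. Apart from its end point it lies in $D$, and the oscillation of $\psi$ along it is at most $2LM$.*

*Proof.* We iterate Lemma 3.4, starting from $x_0=x$. In case (i) we use $M=1/L$ at every step. In case (ii) we use $2^{-j}M$ at step $j$, which is allowed because $b(r)\le2\delta r$. The resulting points satisfy $\rho(x_j)\le2^{-j}\rho(x)$, and the $j$-th path lies in $B(x_j,2^{-j}L\rho(x))$. The paths therefore converge to a point of $\overline D$ at which $\rho=0$, that is, to a point of $\partial D$. Summing the radii, and in case (ii) the oscillations, gives the assertions. $\square$

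**Theorem 3.1.** *Let $D\subset\mathbb R^2$ be open and connected, let $B\subset D$ be a disc, and let $F\subset D$ be compact. There are $c,C>0$, depending only on $D,B,F$, such that for every $\nu>0$ and every flow in $D$,*
$$E:=\|y\|_{\mathbf L^2(B)}+\|y_1^-\|_{L^2(D)}\le c\nu\qquad\text{implies}\qquad\|y\|_{\mathbf L^\infty(F)}\le CE .$$

*Proof.* First let $D=B_1$, $B=B_{1/2}$ and $F=\overline{B_{3/4}}$. The Sobolev-Poincaré inequality and Lemma 2.1 give $\operatorname{osc}(\psi;0,1/4)\le CE$ for small $E$. Since $\rho(0)\le1$, Lemma 3.3 yields $A(0)\le CE$.

Assume that $E\le L^{-2}$, and let $x\in F$ satisfy $A(x)\le1/L$. By Corollary 3.1(i), $\rho(x)\ge1/(8L)$. If $|x'-x|\le1/(64L)$, the Lipschitz property of $\rho$ gives $B(x',\rho(x')/2)\subset B(x,3\rho(x)/4)$. Hence, by Lemma 3.3,
$$A(x')\le C_1(A(x)+E).$$
Every point of $F$ is reached from the origin by at most $48L+1$ such steps along a radius. If $c$ is small enough, the condition $A\le1/L$ persists through all of them. Thus $A\le CE$ and $\rho\ge1/(8L)$ on $F$. Lemma 2.1, applied to $\psi-\psi(x)$ in $B(x,1/(16L))$, gives $|y(x)|\le CE$.

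In the general case, join the center of $B$ to the points of $F$ by chains of discs $B(x_j,r)\subset D$, with $|x_{j+1}-x_j|\le r/4$ and $B(x_0,r/2)\subset B$. The radius $r$ and the maximal number of discs depend only on $D,B,F$. Since $B(x_{j+1},r/2)\subset B(x_j,3r/4)$, the first case can be applied successively, after decreasing $c$. $\square$

**Remark 3.1.** *The backflow term cannot be omitted, as the potential flows with $\psi=\operatorname{Re}\,(\tfrac32(x_1+ix_2))^n$ show for $B=B_{1/2}$ and $F=\overline{B_{3/4}}$. The condition $E\le c\nu$ cannot be omitted either. For $\nu=1$, the flow $y=(e^{n(x_2-1/2)},n)$ has no backflow and $E\le Cn$, whereas $\|y\|_{\mathbf L^\infty(F)}\ge e^{n/4}$.*

## 4. ESTIMATES AT WALLS AND CORNERS

**4.1. No-slip walls.** The paths of Corollary 3.1(ii) serve as barriers, which carry the estimate up to a wall. The angle is arbitrary here, so straight walls are included.

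**Theorem 4.1.** *Let $K_1$ be a sector and let $B\subset K_1$ be a disc. There are $c,C>0$, depending only on $K_1$ and $B$, such that for every $\nu>0$ and every no-slip flow in $K_1$ with $y_1\ge-\delta$,*
$$E:=\|y\|_{\mathbf L^2(B)}+\delta\le c\nu\qquad\text{implies}\qquad\|y\|_{\mathbf L^\infty(K_{1/2})}\le CE .$$

*Proof.* We may assume $\delta>0$, since the case $\delta=0$ follows by a limit. Take $D=K_1$. Let $x^+,x^-\in K_1$ be points of the arc $|x|=3/4$, one near each end, at distance $\sigma$ from the adjacent side. Fix $\sigma$ so small that each disc $\overline{B(x^\pm,2L\sigma)}$ lies in the annulus $\{5/8<|x|<7/8\}$ and meets only that side.

By Theorem 3.1, $|y|\le CE$ on the arc between $x^-$ and $x^+$ and on the discs $B(x^\pm,\sigma/2)$. Since $\rho(x^\pm)\le\sigma$, Corollary 3.1(ii) applies at both points with $M=CE$. The two resulting paths and the arc form a curve $\mathcal C$ in the annulus which joins the two sides. As $\psi$ is continuous up to the sides and vanishes there, $|\psi|\le CE$ on $\mathcal C$.

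Let $U$ be the component of $K_1\setminus\mathcal C$ containing $K_{5/8}$. Then $U\subset K_{7/8}$, and $\partial U$ is contained in the union of $\mathcal C$ and the sides. Every point of $U$ lies on a vertical segment in $U$ with both end points on $\partial U$. On this segment $\psi+\delta x_2$ is nondecreasing. Hence $|\psi|\le CE+2\delta$ in $U$, and Lemma 2.1 completes the proof. $\square$

**4.2. Sharp corners.** The critical angle $\omega_*\in(0,\pi)$ of [3, 10] is defined by
$$\frac{\sin\omega_*}{\omega_*}=\max_{t\ge\pi}\frac{|\sin t|}{t}.$$
The following linear lemma is a variant of the sign change results in [2, 8]. We include a proof because our sign condition concerns a derivative.

**Lemma 4.1.** *Let $\omega<\omega_*$. If $\psi$ is biharmonic and clamped in $K_1$ and $w=\partial_2\psi\ge0$, then $\psi=0$.*

*Proof.* Step 1: Consider the Fredholm operators of index zero
$$\mathcal L(\lambda)=\big(\partial_\theta^2+(\lambda+1)^2\big)\big(\partial_\theta^2+(\lambda-1)^2\big):H_0^2(I)\to H^{-2}(I).$$
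For $0\le\lambda\le1$, Wirtinger's inequality for $\phi'$ gives
$$\langle\mathcal L(\lambda)\phi,\phi\rangle\ge(4\pi^2/\omega^2-4)\|\phi'\|_{L^2}^2,$$
so $\mathcal L(\lambda)$ is invertible.

For $\lambda>1$, the homogeneous equation is solved by the sines and cosines of $(\lambda\pm1)\theta$. For solutions that are even, respectively odd, about the midpoint of $I$, the boundary conditions have the determinants
$$\lambda\sin\omega+\sin\lambda\omega,\qquad\lambda\sin\omega-\sin\lambda\omega .\tag{4.1}$$
Both are positive. For $\lambda\omega\le\pi$ this follows from the monotonicity of $\sin t/t$, and otherwise from $\omega<\omega_*$. Thus $\mathcal L(\lambda)^{-1}$ is meromorphic in $\mathbb C$ and has no pole on $[0,\infty)$.

For large real $\lambda$ both determinants exceed one. Variation of constants and Cramer's rule then bound $\mathcal L(\lambda)^{-1}:L^2(I)\to L^2(I)$ by a power of $\lambda$.

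Step 2: Write $\psi=r\Psi(\tau,\theta)$ with $\tau=-\log r$. By Poincaré's inequality on circular arcs, $\Psi\in H^2((1,\infty)\times I)$. Also, $\psi$ is smooth up to the sides away from the vertex. Let $\chi(\tau)$ be smooth, equal to $0$ for $\tau\le1$ and to $1$ for $\tau\ge2$. For $\operatorname{Re}\lambda<0$, the biharmonic equation gives
$$\mathcal L(\lambda)\widehat\Psi(\lambda)=h(\lambda),\qquad\text{where }\ \widehat\Psi(\lambda)=\int e^{\lambda\tau}\chi\Psi\,d\tau .$$
Here $h$ is the transform of a smooth function supported in $1\le\tau\le2$. Hence $h$ is entire, and $\|h(\lambda)\|_{L^2}\le Ce^{2\lambda}$ for $\lambda\ge0$.

We have $w=(\Psi-\Psi_\tau)\sin\theta+\Psi_\theta\cos\theta$, and therefore
$$0\le W(\tau):=\int_Iw\,d\theta=\int_I(2\Psi-\Psi_\tau)\sin\theta\,d\theta .$$
The transform $\widehat W(\lambda)=\int_2^\infty e^{\lambda\tau}W\,d\tau$ differs from $(\lambda+2)\int_I\widehat\Psi(\lambda)\sin\theta\,d\theta$ by the transform of a bounded function supported in $[1,2]$. By Step 1, $\widehat W$ has a meromorphic continuation without real poles, which is $O(e^{3\lambda})$ as $\lambda\to+\infty$.

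By Landau's theorem [15, Ch. II, §5], a finite abscissa of convergence of the Laplace transform of a nonnegative function is a singular point. The integral defining $\widehat W$ thus converges for all real $\lambda$, and the growth bound forces $W=0$ for $\tau>3$. By analyticity, $w=0$ in $K_1$. At least one side is not vertical, so $\psi$ vanishes on an open set next to that side. Hence $\psi=0$. $\square$

**Theorem 4.2.** *Let $\omega<\omega_*$. There are $c,C>0$, depending only on $I$, such that for all $\nu,R>0$ and every no-slip flow in $K_R$,*
$$y_1\ge-\delta\ \text{ in }K_R\quad\text{and}\quad0\le\delta\le c\nu/R\qquad\text{imply}\qquad\|y\|_{\mathbf L^\infty(K_{R/2})}\le C\delta .$$
*In particular, (1.2) holds.*

*Proof.* Let $\nu=R=1$ and $S(r)=\|y\|_{\mathbf L^2(K_r)}$. We claim that there are $\eta_2,C_2>0$, depending only on $I$, such that for $0<r\le1/4$
$$S(r)\le\eta_2\qquad\text{implies}\qquad S(r)\le C_2\delta r .\tag{4.2}$$
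Otherwise, after dilation, there are no-slip flows $y^n$ in $K_4$ with $y_1^n\ge-\delta_n$ and
$$0<s_n:=\|y^n\|_{\mathbf L^2(K_1)}\to0,\qquad\delta_n/s_n\to0 .$$
By Theorem 4.1, applied in $K_4$ with a disc in $K_1$, the fields $y^n/s_n$ are uniformly bounded in $K_2$. By Lemma 2.1, a subsequence of $\psi_n/s_n$ converges weakly in $H^2(K_{3/2})$. The limit is biharmonic and clamped, with $\partial_2\psi\ge0$ and $\|\nabla\psi\|_{\mathbf L^2(K_1)}=1$. This contradicts Lemma 4.1.

The function $S$ is continuous and $S(0+)=0$. If $C_2\delta<\eta_2$, then by (4.2) it cannot take the value $\eta_2$ on $(0,1/4]$. Hence $S(1/4)\le C_2\delta$. Theorem 4.1, with a disc in $K_{1/4}$, gives the assertion. $\square$

The angle in Theorem 4.2 is optimal.

**Proposition 4.1.** *Let $\omega_*\le\omega<\pi$, and let the sector be symmetric about the positive $x_2$-axis. Then the implication in Theorem 4.2 fails for every choice of $c,C>0$.*

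*Proof.* The maximum defining $\omega_*$ is attained in $(\pi,3\pi/2)$. Hence the first expression in (4.1) has a zero with $\pi<\lambda\omega<3\pi/2$. Since $3\pi/4<\omega<\pi$, we have $1<\lambda<2$. Measuring $\theta$ from the bisector, we obtain a nonzero clamped biharmonic function $\psi^0=r^{\lambda+1}\phi(\theta)$ with $\phi$ even.

Its derivative $\partial_2\psi^0$ is biharmonic, even and homogeneous of degree $\lambda$. Thus
$$\partial_2\psi^0=r^\lambda\cos((2-\lambda)\theta)\,\big(a_1\Lambda(\theta)+a_2\big),\qquad\Lambda(\theta)=\frac{\cos\lambda\theta}{\cos((2-\lambda)\theta)} .$$
The numerator of $\Lambda'$ is $-(\lambda-1)\sin2\theta-\sin(2(\lambda-1)\theta)$, which is negative on $(0,\omega/2]$. Since $\partial_2\psi^0$ vanishes at $\theta=\pm\omega/2$, it has one sign, which we take to be nonnegative.

By (2.3) and the implicit function theorem, for small $t>0$ there are no-slip flows in $K_1$ with $\psi=t\psi^0+O(t^2)$ in $W^{2,q}(K_1)$. Their backflow is $O(t^2)$, whereas their maximal speed in $K_{1/2}$ is of order $t$. $\square$

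## 5. CONSEQUENCES FOR THE CONTROL PROBLEM

Let $\Gamma_w$ be an open subset of $\Gamma$, disjoint from $\Gamma_1$, on which $g=0$. The part of this wall covered by the constraint is
$$\Sigma=\{P\in\Gamma_w:\ \Omega\cap B(P,R)\subset\Omega_S\text{ for some }R>0\}.$$

**Assumption 5.1.** *The set $\Sigma$ contains a vertex of $\Omega$ with interior angle less than $\omega_*$.*

The right angle at the foot of a step is such a vertex, provided that $\Omega_S$ covers it and the control acts away from it.

**5.1. The admissible set.** We first show that the one-sided constraint acts as a two-sided bound on both components of the velocity.

**Theorem 5.1.** *Let Assumption 5.1 hold and let $F\subset\Omega_S\cup\Sigma$ be compact. There are $c,C>0$, depending only on $\Omega,\Omega_S,\Gamma_w,F$, such that for all $\nu>0$ and $0\le\delta\le c\nu$,*
$$\max_F|y|\le C\delta\qquad\text{for all }(y,u)\in U_{ad}^\delta .$$

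*Proof.* Theorem 4.2 gives the bound near the vertex. Theorem 3.1 extends it to any fixed compact subset of $\Omega_S$. Near each point of $\Sigma$ the state is a no-slip flow in a sector contained in $\Omega_S$, so Theorem 4.1 gives the bound in a neighborhood of that point. A finite covering of $F$ completes the proof. $\square$

**Theorem 5.2.** *Let Assumption 5.1 hold. Let $\Gamma'\subset\Gamma\setminus\Gamma_1$ be an arc with end points $P,P'\in\Sigma$, and set $Q=\int_{\Gamma'}g\cdot\vec n$. There is $c>0$, depending only on $\Omega,\Omega_S,\Gamma_w,P,P'$, such that*
$$U_{ad}^\delta=\emptyset\qquad\text{for }\ 0\le\delta<c\min\{\nu,|Q|\}.$$

*Proof.* Join $P$ to $P'$ by a polygonal path $F\subset\Omega_S\cup\{P,P'\}$. If $\delta\le c\nu$ and $(y,u)$ is admissible, then Theorem 5.1 gives
$$|Q|=|\psi(P)-\psi(P')|\le\int_F|y|\,ds\le C\delta .$$
The assertion follows after decreasing $c$. $\square$

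**Remark 5.1.** *Consider a step channel whose control acts downstream of the foot of the step. Theorem 5.2 applies whenever $\Omega_S$ covers this corner and a piece of the opposite wall, in particular for $\Omega_S=\Omega$. One takes for $\Gamma'$ the arc containing the inlet. The estimates are local, so the outflow condition plays no role.*

**Remark 5.2.** *The order of the threshold is optimal for slow flows. Let $g$ be the trace of $Q\operatorname{curl}\psi^0$, for a fixed $\psi^0\in C^2(\overline\Omega)$ with unit flux through $\Gamma'$. For small $|Q|/\nu$, (2.3) and the implicit function theorem give an uncontrolled state with $|y|\le C|Q|$. This state is admissible for $\delta\ge C|Q|$. We do not know whether the order $\nu$ is optimal when $|Q|/\nu$ is large.*

**5.2. The regularized problems.** The two regularizations of [5] take the following form for (2.1). The Moreau-Yosida problem has the value
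$$V_\gamma=\inf_{(y,u)\in\mathcal T}\Big\{J(y,u)+\frac\gamma2\|(y_1+\delta)^-\|^2_{L^2(\Omega_S)}\Big\}.$$
Given a source representation $T:\mathbf L^2(\Omega)\to\mathcal U$, the Lavrentiev problem has the value
$$V_{\varepsilon,\beta}=\inf\Big\{J(y,Tv)+\frac\beta2\|v\|^2_{\mathbf L^2(\Omega)}:\ (y,Tv)\in\mathcal T,\ \ \varepsilon v_1+y_1\ge-\delta\text{ in }\Omega_S\Big\}.$$

**Corollary 5.1.** *Under the hypotheses of Theorem 5.2, let $0\le\delta<c\min\{\nu,|Q|\}$. Then $V_\gamma\to\infty$ as $\gamma\to\infty$, and $V_{\varepsilon,\beta}\to\infty$ as $\beta/\varepsilon^2\to\infty$.*

*Proof.* Let $(y,u)\in\mathcal T$, and let $y_s$ be a solenoidal extension of $g+\mathcal Bu$ with $\|y_s\|_{\mathbf H^1}\le C(1+\|u\|_{\mathcal U})$. Testing the state equation with $y-y_s$ gives
$$\nu\|\nabla(y-y_s)\|_{\mathbf L^2}\le\nu\|\nabla y_s\|_{\mathbf L^2}+\|y\|_{\mathbf L^4}\|y_s\|_{\mathbf L^4}.$$
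Since $\|y\|_{\mathbf L^4}^2\le C\|y\|_{\mathbf L^2}\|y\|_{\mathbf H^1}$, the sublevel sets of $J$ in $\mathcal T$ are bounded in $\mathbf H^1(\Omega)\times\mathcal U$.

The value $V_\gamma$ is nondecreasing in $\gamma$. If it were bounded, there would be a bounded sequence in $\mathcal T$ whose constraint violation tends to zero in $L^2(\Omega_S)$. By the compact embedding $\mathbf H^1\hookrightarrow\mathbf L^4$, a weak limit of this sequence would belong to $U_{ad}^\delta$. This contradicts Theorem 5.2.

Finally, the Lavrentiev constraint implies $(y_1+\delta)^-\le\varepsilon|v_1|$ in $\Omega_S$. Hence $V_{\varepsilon,\beta}\ge V_\gamma$ with $\gamma=\beta/\varepsilon^2$. $\square$

The second limit includes the parameter rule $\beta=\sigma_0\varepsilon^{1+\sigma_1}$, with $\sigma_0>0$ and $0\le\sigma_1<1$, used in [5].
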